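\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Approximating Robustness to Sparse Real and Complex\\ Diagonal Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness metric $\nu$ is the structured singular value obtained when a diagonal perturbation is measured by the sum of its gains. Existing methods for computing it require a nonnegative matrix, which excludes signed static gains and frequency responses. We prove that $\nu$ has a deterministic polynomial-time approximation scheme for arbitrary complex matrices under complex uncertainty, and for arbitrary real matrices under real uncertainty, with nonrepeated scalar perturbations in both cases. On rational input of length $N$, the algorithm takes time $N^{\poly(1/\eps)}$. It returns a perturbation that makes the interconnection exactly singular and whose size is within a factor $1+\eps$ of the minimum. Within the same time bound, we approximate the stability margin of a stable discrete-time system against time-invariant diagonal uncertainty measured by the sum of its $\mathcal H_\infty$ norms. The proof rests on a dichotomy that is independent of the dimension: a nearly minimal perturbation either uses boundedly many channels, or can be assembled from a ring of pieces that each use boundedly many channels. The exponent must grow with $1/\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and our bound on it is too large for practical use.
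\end{abstract}

\section{INTRODUCTION}

This paper concerns the smallest diagonal perturbation that destabilizes a linear feedback interconnection. If a perturbation is measured by its largest gain, the answer is given by the structured singular value $\mu$~\cite{packard}. Computing $\mu$ is NP-hard for real~\cite{poljak,braatz} and for complex~\cite{toker} uncertainty. For real uncertainty even approximation is hard~\cite{coxson,fu}, and for complex uncertainty the usual convex upper bound can be off by an unbounded factor~\cite{treil}.

In a large network, the largest gain does not distinguish a fault in one component from a coordinated fault in all of them. Kjellqvist and Doyle~\cite{kd} therefore proposed to use the sum of the gains, and called the resulting metric $\nu$. They gave an upper bound whose worst-case gap is the number of channels $n$, and conjectured that $\nu$ can be computed to arbitrary precision in polynomial time. Kjellson and Tegling~\cite{kt} identified $\nu$ with the spectral radius maximization problem of~\cite{elsner,dasaratha}, reduced its dimension, and solved examples by branch-and-bound. They left scalable computation open.

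Both papers consider time-varying uncertainty on $\ell_\infty$, where the system enters only through a nonnegative magnitude matrix. The classical setting of robust control is different. There the uncertainty is time-invariant, the matrix is a frequency response, and its phases matter. Perron--Frobenius theory is then unavailable, and so is monotonicity: two perturbations that each amplify a signal may cancel when applied together.

Our main result is that $\nu$ can nevertheless be approximated to any fixed relative accuracy in polynomial time (Theorem~\ref{thm:main}). This holds for complex matrices with complex perturbations and for real matrices with real perturbations, provided that the diagonal entries vary independently. The algorithm also returns a nearly minimal perturbation, and so locates the fragile part of the system. We then include the maximization over frequency for complex uncertainty (Theorem~\ref{thm:dyn}). Magnitude matrices are a special case, in which we obtain the fixed-precision form of the conjecture in~\cite{kd}. We know of no earlier approximation scheme for a structured singular value that restricts neither the signs, the rank, nor the graph of the matrix.

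Two lines of earlier work are close to our methods. For symmetric nonnegative matrices, $\nu$ is the maximum of a quadratic form on the simplex, and polynomials of fixed degree can be approximately optimized there by sparse vectors~\cite{bomze,deklerk}. We use the underlying sampling idea, which goes back to Maurey~\cite{pisier}. It is not enough by itself, since every destabilizing perturbation may need all $n$ channels. Second, Rump~\cite{rump97,rump03} bounded signed analogues of the Perron root in terms of products of entries along cycles. Such products are our starting point. Our main tool is an exchange argument for loops, which we use both to cut a minimal perturbation into small pieces and to merge pieces despite cancellations.

\section{PRELIMINARIES}

Let $\F$ be $\R$ or $\C$, and let $M\in\F^{n\times n}$. We call $\delta\in\C^n$ \emph{singular} for $M$ if $\det(I-\diag(\delta)M)=0$, and define
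\begin{equation*}
 r_\F(M)=\inf\{\|\delta\|_1:\delta\in\F^n\text{ singular}\},\quad \nu_\F=1/r_\F.
\end{equation*}
The infimum is attained when it is finite. If $M\ge0$, then $\rho(\diag(\delta)M)\le\rho(\diag(|\delta|)M)$, where $\rho$ is the spectral radius. In that case $\nu_\R$ and $\nu_\C$ both equal the metric $\nu$ of~\cite{kd,kt}.

Absolute values and inequalities are taken entrywise. We write $M_S$ for the principal submatrix on $S$, $\delta_S$ for the restriction of $\delta$ to $S$ (extended by zero where needed), and $e_u$ for a standard basis vector. Complex numbers are called rational if their real and imaginary parts are. All claims about running time refer to rational data and count bit operations.

For nonsingular $\delta$, the \emph{closed-loop matrix} is
\begin{equation*}
 M[\delta]=M(I-\diag(\delta)M)^{-1}.
\end{equation*}
The matrix $I-\diag(\delta+\eta)M$ is the product of $I-\diag(\eta)M[\delta]$ and $I-\diag(\delta)M$. Hence $\eta$ is singular for $M[\delta]$ if and only if $\delta+\eta$ is singular for $M$, and otherwise $M[\delta][\eta]=M[\delta+\eta]$. We will also use
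\begin{align}
 M[\delta]-M[\eta]&=M[\delta]\diag(\delta-\eta)M[\eta],\label{eq:res}\\
 M[\tau e_u]_{xy}&=M_{xy}+\frac{\tau M_{xu}M_{uy}}{1-\tau M_{uu}}.\label{eq:one}
\end{align}
If $\delta$ is supported on $S$, then it is singular for $M$ exactly when it is singular for $M_S$, and otherwise $M[\delta]_S=M_S[\delta_S]$.

\subsection{Illustrative examples}

Consider
\begin{equation*}
 M=\begin{bmatrix}1&2\\-2&1\end{bmatrix},\qquad
 \mathbf G=\begin{bmatrix}0&g_+\\g_-&0\end{bmatrix},
\end{equation*}
where $g_\pm(z)=((1\pm z^{-1})/2)^m$. A vector is singular for $M$ when $(\delta_1-\frac15)(\delta_2-\frac15)=-\frac4{25}$. A smallest real solution is $(\frac35,-\frac15)$, so $\nu_\R(M)=5/4$, whereas $\nu(|M|)=3/2$. Signs therefore cannot be discarded.

For $\mathbf G$ the difference is unbounded. Its magnitude matrix has $\nu=1/2$, but the largest value of $\nu_\C$ along its frequency response is $2^{-m/2}/2$.

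Finally, a cyclic permutation matrix has $\nu=1/n$, while all of its proper principal submatrices have $\nu=0$. A search over small sets of channels misses this failure mode entirely.

\section{COMPARISON WITH LOOP GAINS}

We first determine $\nu_\F$ up to absolute constants. A \emph{loop} of length $L$ is a sequence $(x_1,\dots,x_L)$ of indices, with repetitions allowed and $x_{L+1}=x_1$. Its \emph{weight} in a matrix $X$ is $w=\prod_j|X_{x_jx_{j+1}}|$. Define
\begin{equation*}
 \kappa(X)=\max_{\text{loops}}\ w^{1/L}/L .
\end{equation*}
A loop with a repeated index splits into two shorter loops. The maximum is therefore attained without repetitions, and dynamic programming compares $\kappa(X)$ with a rational number in polynomial time. The same splitting shows that $w\le(n\kappa(X))^L$ for every loop.

We also allow step $j$ of a loop to use its own matrix $X^j$, so that $w=\prod_j|X^j_{x_jx_{j+1}}|$. If $w>0$, the \emph{sensitivity} of step $j$ to channel $u$ is
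\begin{equation*}
 \alpha_j(u)=|X^j_{x_ju}X^j_{ux_{j+1}}|\,/\,|X^j_{x_jx_{j+1}}|.
\end{equation*}
Reroute two different steps $i$ and $j$ through $u$, and cut the result at $u$. This \emph{exchange} produces the loops $(u,x_{i+1},\dots,x_j)$ and $(u,x_{j+1},\dots,x_i)$. Each uses $X^i$ once and $X^j$ once, and the other steps are divided between them. Their weights and lengths satisfy
\begin{equation}\label{eq:ex}
 w'w''=\alpha_i(u)\alpha_j(u)\,w,\qquad L'+L''=L+2.
\end{equation}
The lengths are $2$ and $L$ if the steps are adjacent, and otherwise they lie between $3$ and $L-1$.

\begin{lemma}\label{lem:up}
Let $X\in\C^{n\times n}$ and $d\ge0$ satisfy $12\kappa(X)\|d\|_1\le1$. Then $\rho(\diag(d)|X|)<1$ and $\kappa(|X|[d])\le2\kappa(X)$. In particular, any vectors $\eta^1,\dots,\eta^L$ with $|\eta^j|\le d$ are nonsingular for $X$, and every loop of length $L$ satisfies
\begin{equation}\label{eq:mixed}
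 \prod_j|X[\eta^j]_{x_jx_{j+1}}|\le(2\kappa(X)L)^L.
\end{equation}
\end{lemma}
\begin{proof}
Put $B=|X|$ and $D=\diag(d)$. If $\kappa(B)=0$, the graphs of $B$ and $B[d]$ are acyclic and the first claim is clear. Otherwise let $k(t)=\kappa(B[td])$ for $t\ge0$ with $t\rho(DB)<1$. This function is positive and continuous, and for $t>0$ it is a maximum of finitely many smooth functions.

Take a maximizing loop, so that $w=(kL)^L$. Inserting $u$ into one step gives
\begin{equation*}
 \alpha_j(u)\le k(L+1)^{L+1}/L^L\le4kL.
\end{equation*}
In~\eqref{eq:ex}, convexity of $s\log s$ gives $(L')^{L'}(L'')^{L''}\le4L^L$, so $\alpha_i(u)\alpha_j(u)\le4k^2$. All sensitivities but the largest are thus at most $2k$, and $\sum_j\alpha_j(u)\le6kL$. By~\eqref{eq:res},
\begin{equation*}
 \frac{\mathrm d}{\mathrm dt}\log w=\sum_ud_u\sum_j\alpha_j(u)\le6kL\|d\|_1.
\end{equation*}
Hence $k'\le6\|d\|_1k^2$ almost everywhere, and $k(t)\le2\kappa(B)$ for all admissible $t\le1$.

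Applying the bound $w\le(nk)^L$ to traces of powers gives $\rho(DB[td])\le nk(t)\|d\|_1$. The left side diverges as $t\uparrow1/\rho(DB)$, so $\rho(DB)<1$. Finally, the Neumann series gives $|X[\eta^j]|\le B[d]$, which proves~\eqref{eq:mixed}.
\end{proof}

For real matrices, a converse inequality with a better constant follows from Rump's cycle bound~\cite{rump97}; see~\cite{rump03} for the complex theory. We give a separate proof because we need to construct the perturbation.

\begin{lemma}\label{lem:low}
If $X\in\F^{n\times n}$ and $0<k\le\kappa(X)$, then $X$ has a singular vector $\delta\in\F^n$ with $\|\delta\|_1\le16/k$. For rational data, a rational such $\delta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We use only that some loop has $w\ge(kL)^L/16$, and induct on the length $L$ of a shortest such loop. It has no repetitions, so $L\le n$. If $L=1$, take $\delta=e_{x_1}/X_{x_1x_1}$.

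If $L\ge2$, let $u=x_L$ and $\tau=4/(kL)$. Minimality gives $|X_{uu}|<k/16$, so $|\tau X_{uu}|\le1/8$. The numbers $s_\pm=\pm\tau/(1\mp\tau X_{uu})$ then satisfy $|s_\pm|\le2\tau$ and $|s_+-s_-|\ge\tau$. By~\eqref{eq:one}, one of the two matrices $X'=X[\pm\tau e_u]$ has
\begin{equation*}
 |X'_{x_{L-1}x_1}|\ge\tfrac\tau2|X_{x_{L-1}u}X_{ux_1}|.
\end{equation*}
For $j\le L-2$, rerouting step $j$ through $u$ splits the loop into two shorter loops with $L'+L''=L+1$. Since $(L')^{L'}(L'')^{L''}\le L^L$, minimality gives $\alpha_j(u)\le k/16$. Step $j$ therefore retains a fraction at least $1-1/(2L)$ of its weight in $X'$.

The loop $(x_1,\dots,x_{L-1})$ thus has weight at least $\tau w/4\ge(kL)^{L-1}/16$ in $X'$. Induction applies with $k'=kL/(L-1)$, and $\tau+16/k'\le16/k$. There are at most $n$ rounds, and each $\tau$ has polynomial bit size.
\end{proof}

The two lemmas give
\begin{equation}\label{eq:const}
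 \kappa(M)/16\le\nu_\F(M)\le12\kappa(M).
\end{equation}
They also let us use complex analysis in the real problem without any loss. For $t\in\C$, put
\begin{equation*}
 |t|_*=\begin{cases}|t|,&\F=\C,\\ |\re t|+200|\im t|,&\F=\R,\end{cases}
\end{equation*}
and $\|\delta\|_*=\sum_u|\delta_u|_*$. Then $|t|\le|t|_*\le201|t|$, and $\|t\delta\|_*=|t|_*\|\delta\|_1$ for $\delta\in\F^n$.

\begin{lemma}\label{lem:real}
Let $M\in\F^{n\times n}$. Every singular $\eta\in\C^n$ can be converted into a singular $\delta\in\F^n$ with $\|\delta\|_1\le\|\eta\|_*$, in polynomial time for rational data. Moreover, if $s>0$ and $\|\eta\|_*\le r_\F(M)-s$, then $\eta$ is nonsingular and $\kappa(M[\eta])\le4000/s$.
\end{lemma}
\begin{proof}
The first claim needs proof only when $\F=\R$ and $\re\eta$ is nonsingular. Then $X=M[\re\eta]$ is real and has the singular vector $\mathrm i\im\eta$. Lemma~\ref{lem:up} gives $\kappa(X)\ge1/(12\|\im\eta\|_1)$. Lemma~\ref{lem:low} now supplies a real correction to $\re\eta$ of norm at most $192\|\im\eta\|_1$.

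For the second claim, apply Lemma~\ref{lem:low} over $\C$ to $M[\eta]$. The first claim then gives $s\le201\cdot16/\kappa(M[\eta])$.
\end{proof}

\section{STRUCTURAL RESULTS AND COMPUTATION}

We now improve the constants in~\eqref{eq:const} to $1+O(\eps)$. Until Theorem~\ref{thm:main}, $1/\eps$ is an integer larger than a suitable absolute constant. We write $\poly(1/\eps)$ for any quantity bounded by $\eps^{-C}$ with $C$ absolute. No such quantity depends on $n$ or $M$.

\subsection{Rings of sparse perturbations}

The first ingredient is a polynomial that enlarges a perturbation slightly and, if $\F=\R$, keeps it nearly real.

\begin{lemma}\label{lem:psi}
There is a polynomial $\psi$ of degree $q=\poly(1/\eps)$ with nonnegative rational coefficients such that $\psi(0)=0$, $\psi(1)=1+\eps$, and $|\psi(z)|_*\le1+2\eps$ for $|z|\le1$.
\end{lemma}
\begin{proof}
For $\F=\C$, take $(1+\eps)z$. For $\F=\R$, let $a=1/2000$ and $y=(1-z)^a$. On the unit disc, $|\arg y|\le a\pi/2$ and $|y|\le2^a$, so
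\begin{equation*}
 |1-y|_*\le|1-\re y|+\tfrac14\re y\le1.
\end{equation*}
The Taylor coefficients of $1-y$ are nonnegative and sum to one. Those of degree above $q$ sum to $\prod_{j\le q}(1-a/j)\le q^{-a}$. Transferring them to $z^q$ changes the value by at most $402q^{-a}$ in $|\cdot|_*$, which is $\eps/2$ for $q=(804/\eps)^{2000}$. Multiply the resulting polynomial by $1+\eps$.
\end{proof}

Expand, near $z=0$,
\begin{equation*}
 M[\psi(z)\delta]=\sum_{k\ge0}P_k(\delta)z^k .
\end{equation*}
The entries of $P_k$ are polynomials in $\delta$ of degree at most $k$. For $\F=\C$, we simply have $P_k(\delta)=(1+\eps)^kM(\diag(\delta)M)^k$.

Such polynomials are nearly maximized by sparse vectors. Let $k\ge1$. If $\F=\R$, put $Z_k=\{\pm1\}$. If $\F=\C$, let $Z_k$ consist of $O(k^2)$ rational points of the closed unit disc, such that every point of the unit circle is within $1/(8k^2)$ of one of them. With $m=32k^4$, define the grid
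\begin{equation*}
 \mathcal G_k(\beta)=\Big\{\frac\beta m\sum_{l=1}^m\zeta_le_{u_l}:\zeta_l\in Z_k,\ 1\le u_l\le n\Big\}.
\end{equation*}
The next lemma is a form of the sampling argument behind~\cite{pisier,bomze,deklerk}.

\begin{lemma}\label{lem:sparse}
Let $p$ be a complex polynomial of degree at most $k$. The maximum of $|p|$ on $\mathcal G_k(\beta)$ is at least half its maximum on $\{\delta\in\F^n:\|\delta\|_1\le\beta\}$.
\end{lemma}
\begin{proof}
Normalize the radius and the latter maximum to one. Apply Markov's polynomial inequality on the segments from a point $\delta$ of the ball to $h$ and to $-h$, where $\|h\|_1=1$. This gives $|p'(\delta)h|\le2k^2$. A second application gives $|p''(\delta)(h,h)|\le4k^4$.

Write a maximizer $\bar\delta$ as the mean of a random vector $\zeta e_u$ with $\zeta\in\F$ and $|\zeta|=1$. In the average of $m$ copies of $\bar\delta$, replace the copies one at a time by independent samples. Each replacement stays in the ball, has mean zero, and has norm at most $2/m$. By Taylor's formula, it changes the expectation of $p$ by at most $8k^4/m^2$. Some outcome therefore has $|p|\ge3/4$. Rounding its phases to $Z_k$ costs at most $1/4$.
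\end{proof}

Set $K=q/\eps^3$ and $\Gamma=2^{100/\eps}$. A \emph{ring} consists of a loop $(x_1,\dots,x_L)$ with $3\le L\le3n$, degrees $0\le k_j\le K$, and vectors $\delta^j\in\mathcal G_K(\beta_j)$, where
\begin{equation*}
 \beta_j\in\frac{\eps}{48n}\{0,1,\dots,n\},\qquad\sum_j\beta_j\le1+\eps.
\end{equation*}
Its \emph{gain} is
\begin{equation*}
 \frac1L\Big(\prod_j|P_{k_j}(\delta^j)_{x_jx_{j+1}}|\Big)^{1/(L-2)}.
\end{equation*}
We use the exponent $1/(L-2)$ because $L-2$ is additive in~\eqref{eq:ex}.

The gain evaluates each $\delta^j$ as if the others were absent. This makes rings easy to search for, but it ignores all cancellations between the pieces. The next proposition shows that they can be avoided.

\begin{proposition}\label{prop:merge}
If $M\in\F^{n\times n}$ has a ring of gain at least $\Gamma$, then it has a singular $\delta\in\F^n$ with $\|\delta\|_1\le1+4000\eps$. For rational data, a rational such $\delta$ can be computed from the ring in time polynomial in the input length and $1/\eps$.
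\end{proposition}
\begin{proof}
It suffices to find a nonsingular $\eta$ with
\begin{equation}\label{eq:goal}
 \|\eta\|_*\le1+4\eps,\qquad\kappa(M[\eta])>1/\eps.
\end{equation}
Indeed, Lemma~\ref{lem:low} over $\C$ then makes $\eta$ singular by a correction of $\|\cdot\|_*$-norm at most $3216\eps$, and Lemma~\ref{lem:real} returns us to $\F^n$. In particular, we may assume $\kappa(M)\le1/\eps$.

By Lemma~\ref{lem:up}, $M[\psi(z)\delta^j]$ is analytic for $|z|\le1$. Cauchy's estimate gives a rational $z_j$ on the unit circle at which its $(x_j,x_{j+1})$ entry has modulus greater than $\frac12|P_{k_j}(\delta^j)_{x_jx_{j+1}}|$. Such a point can be found by univariate root isolation~\cite{bpr}. Put $Y=\eps M$ and $\xi^j=\psi(z_j)\delta^j/\eps$, so that
\begin{equation*}
 \|\xi^j\|_1\le\tfrac1{24},\qquad\sum_j\|\xi^j\|_*\le(1+4\eps)/\eps\le2/\eps.
\end{equation*}

We maintain a common perturbation $\xi$, initially zero, and a loop whose step $j$ uses the matrix $X^j=Y[\xi+\xi^j]$. We call $\xi^j$ the private perturbation of that step. The \emph{score} of the loop is $w^{1/(L-2)}$. Since $L\le3(L-2)$, the initial score is at least
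\begin{equation}\label{eq:score}
 (\eps/2)^3\Gamma L>9Le^{40/\eps}.
\end{equation}

We stop as soon as $\kappa(Y[\xi])>1$. Until then, \eqref{eq:mixed} shows that $|X^j_{uu}|\le2$, and that every loop of length two using two of the matrices $X^j$ has weight at most $16$. Choose a nonzero private coordinate $\tau=\xi^i_u$, and make one of the following moves.

\emph{Exchange.} If two steps have sensitivities to $u$ whose product exceeds $32$, exchange them at $u$. If they are not adjacent, \eqref{eq:ex} shows that one of the two shorter loops has at least the current score, and we keep it. If they are adjacent, we keep the loop of length $L$, whose weight exceeds $2w$. In either case, the remaining private perturbations form a subfamily of the old ones.

\emph{Transfer.} Otherwise, every sensitivity to $u$, except possibly one, is below $6$. Set $\xi^i_u=0$. If $\alpha_i(u)\ge6$, also add $\tau e_u$ to $\xi$, so that $X^i$ is unchanged. Either way, only steps with sensitivity below $6$ change. By~\eqref{eq:one}, each of them retains a fraction at least
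\begin{equation*}
 1-6|\tau|/(1-2|\tau|)\ge e^{-10|\tau|}
\end{equation*}
of its weight. At most $L-1$ steps change, so the score retains a fraction at least $e^{-20|\tau|}$. The new $\xi$ is nonsingular for $Y$ by Lemma~\ref{lem:up}.

Neither move increases $L$ or $\|\xi\|_*+\sum_j\|\xi^j\|_*$. The numbers $|\tau|$ in the transfers sum to at most $2/\eps$. By~\eqref{eq:score}, the score therefore always exceeds $9L$. If all private perturbations vanished while $\kappa(Y[\xi])\le1$, the score would be at most $L^{L/(L-2)}\le9L$. A move is thus available until we stop.

There are at most $3n^2$ transfers and $3n$ shortenings. Every other move at least doubles $w$. Now $w\ge1$, and $\xi$ is always a sum of some of the initial private coordinates. Hence $w$ is bounded, and for rational data $\log w$ is polynomially bounded. The procedure therefore stops, after polynomially many moves in the rational case, and $\eta=\eps\xi$ satisfies~\eqref{eq:goal}.
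\end{proof}

It remains to show that a ring exists whenever small sets of channels do not suffice. In the next two subsections we assume
\begin{equation}\label{eq:norm}
 1-\eps\le r_\F(M)\le1,
\end{equation}
so that $\kappa(M)\le32$. Fix a minimal singular $\delta^*\in\F^n$, and put
\begin{equation*}
 d=|\delta^*|,\qquad L_0=K/\eps^2,\qquad T=(K+1)L_0.
\end{equation*}
Call a loop \emph{strong} if it has length at most $T$ and weight at least $8^{-T}$ in $M$. The \emph{cluster} $Q_x$ is the union of the strong loops through $x$. It is \emph{heavy} if $\sum_{u\in Q_x}d_u\ge10^{-4}$.

\subsection{Some cluster is heavy}

Fix a nonempty cluster $Q=Q_x$, and choose for each $u\in Q$ a strong loop through $x$ and $u$. Split it into a walk from $x$ to $u$ of weight $a_u$ and a walk from $u$ to $x$ of weight $b_u$, where an empty walk has weight one. Thus $a_ub_u\ge8^{-T}$. We first show that the scaling by $b$, which is read off from $M$, also controls closed-loop matrices on $Q$.

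\begin{lemma}\label{lem:gauge}
There is $\Lambda\ge1$, depending only on $\eps$ and with $\log\Lambda=\poly(1/\eps)$, such that the following holds. Let $u,v\in Q$, and let $\xi\in\F^n$ with $\|\xi\|_1\le1$. Let $S$ contain the support of $\xi$ and the loops chosen for $u$ and $v$. If
\begin{equation*}
 (1+2\eps)\|\xi\|_1\le r_\F(M_S)-\eps,
\end{equation*}
then $M[t\xi]$ is analytic on $\Omega=\{t:|t|_*\le1+2\eps\}$, and there $|M[t\xi]_{uv}|\le\Lambda b_u/b_v$.
\end{lemma}
\begin{proof}
Let $B(t,s)$ be the closed disc with center $t$ and radius $s$, and put $h=\eps/48000$. For $t\in\Omega$, Lemma~\ref{lem:real} gives $\kappa(M_S[t\xi_S])\le4000/\eps$. By Lemma~\ref{lem:up}, $M[t'\xi]$ is analytic for $t'\in B(t,h)$, and every loop in $S$ satisfies
\begin{equation}\label{eq:local}
 \prod_j\max_{t'\in B(t,h)}|M[t'\xi]_{x_jx_{j+1}}|\le(8000L/\eps)^L.
\end{equation}

For a strong loop in $S$, define
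\begin{equation*}
 f_j(t)=\frac{M[t\xi]_{x_jx_{j+1}}}{M_{x_jx_{j+1}}},\qquad
 \phi_j(t,s)=\log\max_{B(t,s)}|f_j|.
\end{equation*}
Then $\sum_j\phi_j(t,h)\le H:=T\log(64000T/\eps)$ on $\Omega$. The product $f=\prod_jf_j$ satisfies $f(0)=1$, and $|f|\le e^H$ on $\Omega$. For a disc $B$, write $J(B)=H-\log\max_B|f|$. We claim that
\begin{equation}\label{eq:prop}
 J(B(t,h/2))\le H'=\poly(1/\eps)\qquad(t\in\Omega).
\end{equation}

The set $\Omega$ is convex, contains $B(0,c)$ with $c=1/201$, and lies in $B(0,2)$. It therefore contains $B_\lambda=B((1-\lambda)t,c\lambda)$ for $0<\lambda\le1$. Let $B_\lambda^s$ be the concentric disc with radius divided by $s$. Hadamard's three circles theorem gives $J(B_\lambda^{16})\le2J(B_\lambda^4)$. For $\lambda'=(1-c/32)\lambda$ we have $B_\lambda^{16}\subset B_{\lambda'}^4$, and hence
\begin{equation*}
 J(B_{\lambda'}^{16})\le2J(B_\lambda^{16}).
\end{equation*}
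Initially $J(B_1^{16})\le H$. After $O(\log(1/\eps))$ iterations, $\lambda\le h/8$ and $B_\lambda\subset B(t,h/2)$. This proves~\eqref{eq:prop}.

The nonnegative numbers $\phi_j(t,h)-\phi_j(t,h/2)$ consequently sum to at most $H'$. If $t,t'\in\Omega$ are within distance $h/2$, it follows that
\begin{equation*}
 \phi_j(t',h/2)\le\phi_j(t,h)\le\phi_j(t,h/2)+H'.
\end{equation*}
Iterating along the segment from $0$ to $t$ gives $\phi_j(t,h)\ge-5H'/h$ for every step of every strong loop in $S$.

Now apply~\eqref{eq:local} to the loop that steps from $u$ to $v$ and then follows the chosen walks from $v$ to $x$ and from $x$ to $u$. We obtain
\begin{equation*}
 |M[t\xi]_{uv}|\,b_va_u\,e^{-10TH'/h}\le\Big(\frac{8000(2T+1)}\eps\Big)^{2T+1}.
\end{equation*}
The lemma follows from $1/a_u\le8^Tb_u$.
\end{proof}

\begin{proposition}\label{prop:heavy}
There is an integer $\sigma=\poly(1/\eps)$ such that, if~\eqref{eq:norm} holds and some cluster is heavy, then $r_\F(M_S)\le1+3\eps$ for some $S$ with $|S|\le\sigma$.
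\end{proposition}
\begin{proof}
Let $Q$ be heavy. Choose a positive integer $k_0=\poly(1/\eps)$ with
\begin{equation}\label{eq:k0}
 30k_0\Lambda^2(1+\eps)^{-k_0/q}<1,
\end{equation}
and set $\sigma=32k_0^4+2T$. Suppose that $r_\F(M_S)>1+3\eps$ whenever $|S|\le\sigma$. Positive diagonal similarity preserves singular vectors and conjugates closed-loop matrices. We may therefore assume that the bound in Lemma~\ref{lem:gauge} is $\Lambda$ for all $u,v\in Q$. Define
\begin{equation*}
 F(z)=M[\psi(z)\delta^*_{Q^c}]_Q,\qquad U(z)=M[\psi(z)\delta^*]_Q.
\end{equation*}
Since $Q$ is heavy, $(1+2\eps)\|\delta^*_{Q^c}\|_1\le1-2\eps$. Lemma~\ref{lem:gauge}, applied to the full index set, shows that $F$ is analytic on $|z|\le1$ with entries bounded by $\Lambda$.

Next let $k\le k_0$ and $u,v\in Q$. Lemma~\ref{lem:sparse} gives $\xi\in\mathcal G_{k_0}(1)$ with $|P_k(\delta^*)_{uv}|\le2|P_k(\xi)_{uv}|$. The support of $\xi$ and the two chosen loops contain at most $\sigma$ indices. Our supposition makes Lemma~\ref{lem:gauge} applicable to this set, and Cauchy's estimate gives $|P_k(\delta^*)_{uv}|\le2\Lambda$. The Taylor polynomial $\hat U$ of $U$ of degree $k_0$ thus has entries bounded by $2(k_0+1)\Lambda$ on the unit disc.

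With $\Delta=\diag(\delta^*_Q)$, identity~\eqref{eq:res} gives $(I+\psi U\Delta)(I-\psi F\Delta)=I$ near zero. Hence
\begin{equation*}
 E=(I+\psi\hat U\Delta)(I-\psi F\Delta)-I
\end{equation*}
vanishes to order at least $k_0$ at zero. It is analytic on the unit disc, where its maximum row sum norm is at most $30k_0\Lambda^2$ because $\|\delta^*\|_1\le1$.

Let $z_0\in(0,1)$ satisfy $\psi(z_0)=1$. Since $\psi(z_0)\ge(1+\eps)z_0^q$, the Schwarz lemma and~\eqref{eq:k0} give $\|E(z_0)\|<1$. So $I-F(z_0)\Delta$ is invertible. This says that $\delta^*_Q$ is nonsingular for $M[\delta^*_{Q^c}]$, which contradicts the singularity of $\delta^*$.
\end{proof}

\subsection{No cluster is heavy}

In the remaining case, the exchange identity lets us divide the budget of $\delta^*$ among the steps of a loop.

\begin{proposition}\label{prop:light}
If~\eqref{eq:norm} holds and no cluster is heavy, then $M$ has a ring of gain at least $8\Gamma$.
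\end{proposition}
\begin{proof}
For a power series $f=\sum_kf_kz^k$, let $\|f\|_K=\sum_{k\le K}|f_k|$. This seminorm is submultiplicative, and $\|\psi\|_K\le2$. Put $D=\diag(d)$, and define the nonnegative matrix
\begin{equation*}
 W_{xy}=\max\big\{\|M[\psi\delta]_{xy}\|_K:\delta\in\F^n,\ |\delta|\le d\big\}.
\end{equation*}

\emph{Step 1: short loops in $W$.} Since $\psi(0)=0$,
\begin{equation*}
 W\le\sum_{i=0}^K|M|(2D|M|)^i.
\end{equation*}
Use this to expand the $W$-weight of a loop $(x_1,\dots,x_L)$ with $L\le L_0$. Each term is the $M$-weight of a loop of length at most $T$, times a factor $2d_u$ for each inserted index $u$.

The terms whose loop is not strong sum to at most $8^{-T}2^{(K+1)L}\le4^{-T}$. The other terms lie entirely in $Q=Q_{x_1}$. Their sum is at most the weight of $(x_1,\dots,x_L)$ in $|M|[2d_Q]$. As $Q$ is not heavy, Lemma~\ref{lem:up} bounds this by $(64L)^L$. Consequently
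\begin{equation}\label{eq:short}
 \prod_jW_{x_jx_{j+1}}\le(65L)^L\qquad(L\le L_0).
\end{equation}
For the loop $(x,u)$ there are no strong terms unless $u\in Q_x$. Therefore, for every $x$,
\begin{equation}\label{eq:two}
 \sum_ud_u\sqrt{W_{xu}W_{ux}}\le130\cdot10^{-4}+2^{-T}\le\tfrac1{50}.
\end{equation}

\emph{Step 2: an extremal loop.} Take $v\ne0$ with $M\diag(\delta^*)v=v$. As power series,
\begin{equation*}
 M[\psi\delta^*]\diag(\delta^*)v=v/(1-\psi).
\end{equation*}
The coefficients of $\psi$ are nonnegative, so
\begin{equation*}
 \|1/(1-\psi)\|_K\ge\psi(1)^{K/q}\ge\gamma:=2^{1/\eps^2}.
\end{equation*}
Thus $WD|v|\ge\gamma|v|$, and $\rho(DW)\ge\gamma$. Lemma~\ref{lem:up}, applied with $d/\gamma$, gives $\kappa(W)>\gamma/12$. Traversing a maximizing loop three times, we get a loop of length $L_1\in[3,3n]$ with $W$-weight at least $(\gamma L_1/36)^{L_1}$.

Among the loops in $W$ with $3\le L\le L_1$, choose one that maximizes $g=(100w)^{1/(L-2)}$. Then $g\ge\gamma L/36$. If $L\le L_0$, \eqref{eq:short} would give $g\le900\cdot65^3L$, which is impossible for small $\eps$. Hence $L>L_0$.

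\emph{Step 3: dividing the budget.} Apply~\eqref{eq:ex} to this loop. For nonadjacent steps, maximality gives $w'w''\le g^{L-2}/100^2=w/100$, so
\begin{equation*}
 \alpha_i(u)\alpha_j(u)\le1/100.
\end{equation*}
For adjacent steps meeting at $x$, the new loop of length $L$ has weight at most $w$, so
\begin{equation*}
 \alpha_i(u)\alpha_j(u)\le W_{xu}W_{ux}.
\end{equation*}
Assign each channel $u$ to a step that is most sensitive to it, and let $S_j$ be the set assigned to step $j$. If $u\in S_i$ with $i\ne j$, then $\alpha_j(u)\le\sqrt{\alpha_i(u)\alpha_j(u)}$. Using~\eqref{eq:two} at both ends of step $j$, we find
\begin{equation*}
 \sum_{u\notin S_j}d_u\alpha_j(u)\le\tfrac1{10}+\tfrac2{50}<\tfrac14.
\end{equation*}

Take a vector attaining $W_{x_jx_{j+1}}$, and let $\xi^j$ be its restriction to $S_j$. By~\eqref{eq:res}, the restriction changes the $(x_j,x_{j+1})$ entry in $\|\cdot\|_K$ by at most
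\begin{equation*}
 2\sum_{u\notin S_j}W_{x_ju}d_uW_{ux_{j+1}}\le\tfrac12W_{x_jx_{j+1}}.
\end{equation*}
Hence, for some $k_j\le K$,
\begin{equation*}
 |P_{k_j}(\xi^j)_{x_jx_{j+1}}|\ge\frac{W_{x_jx_{j+1}}}{2(K+1)}.
\end{equation*}
The sets $S_j$ are disjoint, so $\sum_j\|\xi^j\|_1\le1$.

\emph{Step 4: rounding.} Let $\beta_j$ be $\|\xi^j\|_1$ rounded up to a multiple of $\eps/(48n)$ and capped at $\eps/48$. Then $\sum_j\beta_j\le1+\eps$, and the cap is active for at most $48/\eps$ steps.

By Chebyshev's growth bound, a polynomial $p$ of degree at most $K$ satisfies $|p(1)|\le(2/a)^K\max_{[-a,a]}|p|$ for $0<a\le1$. Replacing a capped $\xi^j$ by a suitable real multiple of norm at most $\eps/48$ thus loses a factor of at most $(96/\eps)^K$. The total loss is at most
\begin{equation*}
 (96/\eps)^{48K/\eps}\le2^{L_0}\le2^L.
\end{equation*}
Lemma~\ref{lem:sparse} moves each vector to $\mathcal G_K(\beta_j)$ at the cost of a factor two. The product along the resulting ring is at least $w/(8(K+1))^L$. Its gain is therefore at least
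\begin{equation*}
 \frac{\gamma}{3600\,(8(K+1))^3}\ge8\Gamma,
\end{equation*}
because $\gamma=2^{1/\eps^2}$ and $K=\poly(1/\eps)$.
\end{proof}

\subsection{Algorithm for approximating $\nu_\F$}

Propositions~\ref{prop:heavy} and~\ref{prop:light} leave two kinds of certificates, and Algorithm~\ref{alg} looks for both. Let $\mathcal S$ be the set of vectors in $\F^n$ that have at most $\sigma$ nonzero entries, norm $\|\cdot\|_1$ at most $1+3\eps$, and real and imaginary parts in $\frac\eps{2\sigma}\mathbb Z$.

\begin{algorithm}
\caption{Approximate $\nu_\F$ and a minimal perturbation}\label{alg}
\DontPrintSemicolon
\KwIn{rational $M\in\F^{n\times n}$, accuracy parameter $\eps$}
\lIf{$\kappa(M)=0$}{\Return $\nu_\F=0$}
\ForEach{integer power $s$ of $1-\eps$ with $1/12\le s\kappa(M)\le32$, in increasing order}{
 $X\gets sM$\;
 \ForEach{$\eta\in\mathcal S$}{
  \lIf{$\eta$ is singular for $X$}{\Return $s\eta$}
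  \If{$\kappa(X[\eta])\ge1/(12\eps)$}{
   compute $\xi$ for $X[\eta]$ by Lemma~\ref{lem:low}\;
   \Return $s(\eta+\xi)$\;}}
 \If{$X$ has a ring of gain at least $\Gamma$}{
  compute $\delta$ for $X$ by Proposition~\ref{prop:merge}\;
  \Return $s\delta$\;}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\F\in\{\R,\C\}$. There is a deterministic algorithm that, given a rational $M\in\F^{n\times n}$ of encoding length $N$ and $\eps\in(0,1/2)$, runs in time $N^{\poly(1/\eps)}$ and does the following. It reports if $\nu_\F(M)=0$. Otherwise it returns a rational $\delta\in\F^n$ with
\begin{equation*}
 \det(I-\diag(\delta)M)=0,\qquad\|\delta\|_1\le\frac{1+\eps}{\nu_\F(M)}.
\end{equation*}
\end{theorem}
\begin{proof}
By~\eqref{eq:const}, $\nu_\F(M)=0$ exactly when $\kappa(M)=0$. Any vector that Algorithm~\ref{alg} returns at scale $s$ is singular for $M$ and has norm at most $(1+4000\eps)s$.

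Again by~\eqref{eq:const}, one of the $O(1/\eps)$ scales lies between $r_\F(M)$ and $r_\F(M)/(1-\eps)$. At this scale, $X$ satisfies~\eqref{eq:norm}. If no cluster is heavy, the ring test succeeds by Proposition~\ref{prop:light}. Otherwise Proposition~\ref{prop:heavy} gives a singular vector of norm at most $1+3\eps$ with at most $\sigma$ nonzero entries. Rounding it toward zero gives an $\eta\in\mathcal S$ within distance $\eps$. Either $\eta$ is singular, or $\kappa(X[\eta])>1/(12\eps)$ by Lemma~\ref{lem:up}. The algorithm thus returns at this scale or earlier, with approximation ratio at most $(1+4000\eps)/(1-\eps)$.

The sets $\mathcal S$ and $\mathcal G_K(\beta)$ have $(2n)^{\poly(1/\eps)}$ elements. For the ring test, tabulate the largest value of $|P_k(\delta)_{xy}|^2$ over $k\le K$ and $\delta\in\mathcal G_K(\beta)$, for each pair $x,y$ and each allowed $\beta$. Then maximize the product along a loop by dynamic programming. A state records the first index, the current index, the number of steps, and the budget used. Budgets are multiples of $\eps/(48n)$, so there are $O(n^4/\eps)$ states. All comparisons are between rational numbers of bit size polynomial in $N$ and $1/\eps$.

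Running the algorithm with a parameter smaller than the requested accuracy by a sufficiently large absolute factor completes the proof.
\end{proof}

The exponent has to depend on $\eps$, because of the known connection with cliques~\cite{motzkin,dasaratha}. Let $M$ be the adjacency matrix of an undirected graph with clique number $k$. By~\cite[Prop.~2]{kt}, $\nu$ is the maximum of $\rho(\diag(d)M)$ over the simplex. The Rayleigh quotient turns this into the maximum of $y^\top My$ over the simplex, which is $1-1/k$ by~\cite{motzkin}. Accuracy $1/(3\ell^2)$ therefore decides whether $k\ge\ell$. So running time polynomial in both $N$ and $1/\eps$ would imply $\mathrm P=\mathrm{NP}$. Running time $f(1/\eps)N^{O(1)}$ with $f$ computable would imply $\mathrm{FPT}=\mathrm W[1]$~\cite{downey}.

\section{APPLICATIONS}

\subsection{Dynamical systems}

Let $\mathbf G$ be a stable discrete-time system with $n$ inputs and $n$ outputs, and define
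\begin{equation*}
 \nu_{\mathrm{LTI}}(\mathbf G)=\sup_\omega\nu_\C(\mathbf G(e^{\mathrm i\omega})).
\end{equation*}
Apply the standard frequency-domain test for robust stability~\cite{packard} to each vector of gain bounds. It shows that $1/\nu_{\mathrm{LTI}}$ is the infimum of $\sum_u\|\boldsymbol\delta_u\|_{\mathcal H_\infty}$ over the stable, linear, time-invariant diagonal perturbations for which the interconnection is unstable or ill-posed. Resonances can be exponentially narrow in the input length, so a uniform frequency grid does not suffice to compute this margin.

\begin{theorem}\label{thm:dyn}
Given $\eps\in(0,1/2)$ and a stable state-space realization of $\mathbf G$ with rational entries and encoding length $N$, one can compute $\nu_{\mathrm{LTI}}(\mathbf G)$ within a factor $1+\eps$ in deterministic time $N^{\poly(1/\eps)}$.
\end{theorem}
\begin{proof}
As before, it is enough to obtain a factor $1+O(\eps)$ for the values of $\eps$ used in Section~IV. We rely on three standard facts~\cite{bpr}. First, the maximum modulus on the unit circle of a nonzero rational function without poles there lies between $2^{-B}$ and $2^B$, with $B$ polynomial in its degree and coefficient size. Second, the real roots of univariate polynomials can be separated by rational points in polynomial time. Third, an existential sentence over the reals in $m$ variables, with densely encoded polynomials, can be decided in time polynomial in its length raised to the power $m$.

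If the graph of the nonzero entries of $\mathbf G$ is acyclic, the answer is zero. Otherwise, apply the first fact to the entries and to their product along a cycle. By~\eqref{eq:const}, $r=1/\nu_{\mathrm{LTI}}$ then satisfies $|\log r|\le N^{O(1)}$. By compactness, $r$ is attained at some frequency $\omega^*$. We test all scales $s=(1-\eps)^i$ in a range covering these bounds, writing $X(\omega)=s\mathbf G(e^{\mathrm i\omega})$.

The first test asks whether some $X(\omega)$ has a singular vector of norm at most $1+3\eps$ with at most $\sigma$ nonzero entries. For each support, this is an existential sentence in $O(\sigma)$ real variables.

For the second test, consider all functions $f(\omega)=P_k(\delta)_{xy}$ that can occur in a ring of $X(\omega)$. They are rational functions of $e^{\mathrm i\omega}$. Their number, degrees and coefficient sizes are at most $N^{\poly(1/\eps)}$, and $|f|\le2^B$ for an integer $B$ with the same bound. Cut the unit circle wherever a nonconstant $|f|^2$ equals $2^l$ for an integer $l$ with $|l|\le6nB+1$. Choose a rational point on each arc, and search there for a ring of gain at least $\Gamma$.

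If either test succeeds, then $r\le(1+4000\eps)s$, directly or by Proposition~\ref{prop:merge}. Conversely, suppose that $r\le s\le r/(1-\eps)$ and that the first test fails. By Propositions~\ref{prop:heavy} and~\ref{prop:light}, $X(\omega^*)$ has a ring of gain at least $8\Gamma$. The product of its factors is at least one, so each factor is at least $2^{-3nB}$. On an arc whose closure contains $e^{\mathrm i\omega^*}$, each factor therefore retains at least half its modulus. The gain at the chosen point is at least $\Gamma$, and the second test succeeds. The smallest successful scale thus approximates $r$ within a factor $1+O(\eps)$.
\end{proof}

\subsection{Other uncertainty structures}

Several problems that are not stated in diagonal form reduce to Theorem~\ref{thm:main}.

\begin{corollary}
For rational data over $\F$ and perturbations over the same field, each of the following problems has a polynomial-time approximation scheme.

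i) Given an invertible $A$, a set of allowed entries, and weights $c_{ij}>0$, minimize $\sum c_{ij}|E_{ij}|$ over the matrices $E$ supported on that set for which $A+E$ is singular.

ii) Given $M$, minimize the sum of the spectral norms of the blocks of $\Delta$, subject to $\det(I-\Delta M)=0$, where $\Delta$ is block diagonal with independent full blocks of bounded size.
\end{corollary}
\begin{proof}
For i), write $E=U\diag(\delta)V$ with one channel $\delta_{ij}=c_{ij}E_{ij}$ for each allowed entry. Apply Theorem~\ref{thm:main} to $-VA^{-1}U$.

For ii), suppose that $y=\Delta My\ne0$. Composing each block with the orthogonal projection onto the span of the corresponding part of $My$ preserves this equation and leaves blocks of rank at most one. The optimum is therefore unchanged if spectral norms are replaced by nuclear norms. The nuclear unit ball is the convex hull of the rank-one matrices of norm one. Choose finitely many rational rank-one matrices in this ball whose convex hull contains $1-\eps$ times the ball. Their number depends only on $\eps$ and the block size. Giving each of them a channel in each block writes $\Delta=U\diag(\delta)V$ and changes the optimum by a factor of at most $1/(1-\eps)$. Apply Theorem~\ref{thm:main} to $VMU$.
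\end{proof}

\section{CONCLUSION}

We have shown that summing the gains of a nonrepeated diagonal perturbation leads to a structured singular value that can be approximated to any fixed accuracy in polynomial time. This holds for all real matrices under real uncertainty, for all complex matrices under complex uncertainty, and for the peak of the complex metric along a stable frequency response. The reason is structural: up to a small loss, a minimal perturbation is either supported on few channels or certified by a ring of sparse pieces.

Our results do not cover repeated scalar blocks, or real parameters acting on a complex frequency response. The polynomial in the exponent also has a very large degree, so Algorithm~\ref{alg} does not yet compete with the solver-based method of~\cite{kt}. Reducing that degree and treating the remaining uncertainty classes are natural next steps.

\end{document}
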